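# A $1/p$ threshold for the conjugate gradient tolerance in Gibbs sampling of Bayesian bridge regression with orthogonal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient (CG) sampler of Nishimura and Suchard replaces the Gaussian update in Bayesian sparse regression by a linear solve, stopped once the root-mean-square prior-preconditioned residual falls below a tolerance $\varepsilon$. With $p$ predictors, any $\varepsilon=o(p^{-1/2})$ makes the error of every Gaussian draw vanish in Mahalanobis norm. We show that this does not make the Markov chain correct. Our example has an orthonormal design, the bridge prior with exponent $1/2$, and CG started at zero. Suppose the data are pure noise, the global scale is uniform on $[1/p,1]$, and $p^{-1}\ll\varepsilon\ll p^{-1/2}$. Then the total variation distance between the stationary distribution and the posterior tends to one. When the uniform prior is restricted to a window on the scale of the posterior, we find the limiting stationary law of the global scale for all $\varepsilon=o(p^{-1/2})$. It is correct for every such window if and only if $p\varepsilon\to0$. The results hold for linear regression with known variance and for logistic regression on $p$ disjoint groups of equal size at least $p^{1+\delta}$.

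*Keywords:* Conjugate gradient, Markov chain Monte Carlo, orthogonal polynomial, perturbation theory, shrinkage prior

## 1 Introduction

Bayesian sparse regression often places on its $p$ coefficients a prior $\beta_j\mid\tau,\lambda_j\sim\mathcal N(0,\tau^2\lambda_j^2)$, with a global scale $\tau$ and local scales $\lambda_j$. A Gibbs sampler must then repeatedly draw $\beta$ from a Gaussian with precision
$$\Phi=X^\top\Omega X+\tau^{-2}\Lambda^{-2}.$$
Here $\Lambda=\operatorname{diag}(\lambda)$, and $\Omega$ is a diagonal matrix of observation weights.

Nishimura & Suchard (2023) obtain this draw by solving a random linear system with the conjugate gradient (CG) method, preconditioned by the prior precision. They stop at the first iterate whose preconditioned residual satisfies
$$p^{-1/2}\|\tilde r_k\|_2\le\varepsilon, \tag{1.1}$$
and take $\varepsilon=10^{-6}$. All eigenvalues of the preconditioned matrix are at least one, so the output $\beta_k$ and the exact draw $\beta$ satisfy
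$$\|\beta_k-\beta\|_\Phi\le\varepsilon\sqrt p. \tag{1.2}$$
A tolerance $o(p^{-1/2})$ therefore makes the error negligible, relative to the conditional standard deviation, in all directions at once. We ask whether the stationary distribution is then close to the posterior.

Earlier work leaves this question open. Nishimura and Suchard support (1.1) by experiments and by the qualitative stability theory of Roberts et al. (1998). Sampling by a randomized solve goes back to Papandreou & Yuille (2010) and Orieux et al. (2012). Gilavert et al. (2015) show numerically that truncating the solve changes the target. They describe the choice of accuracy as an open question and avoid it with an accept–reject step. Potapczynski et al. (2021) establish a related bias in Gaussian process likelihoods computed by truncated CG.

Perturbation theory gives upper bounds on the stationary error under mixing or factorization assumptions (Rudolf & Schweizer 2018, Johndrow et al. 2020, Lin et al. 2026). It does not show that the errors of a particular solver accumulate. The lower bounds of Chewi et al. (2024) and Zhou & Suzuki (2026) concern the cost of a single Gaussian draw. We know of no lower bound showing that the CG-accelerated chain needs more accuracy than its individual draws do.

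This article gives such a bound for the bridge prior with exponent $1/2$, the default of Nishimura and Suchard. We use an orthonormal design and start CG at zero. With pure-noise data and $\tau$ uniform on $[1/p,1]$, the stationary distribution is asymptotically singular to the posterior throughout the range $p^{-1}\ll\varepsilon\ll p^{-1/2}$. For uniform priors on windows $\tau\asymp p^{-1/4}$, where that posterior lies, we compute the limiting stationary law of $\tau$ and find a transition at $\varepsilon\asymp1/p$. Above the transition, the solver error outweighs the curvature of the log marginal likelihood more than sevenfold and reverses its sign.

Section 2 describes the mechanism and states the results, and Section 3 discusses their scope. The proofs are in the two appendices.

## 2 Stationary distribution of CG-accelerated Gibbs sampler

### 2.1 Model and sampler

Consider linear regression with unit noise variance and $X^\top X=I_p$. The normalization $X^\top X=nI_p$ only rescales $\beta$ and $\tau$. Let $y\in\mathbb R^p$ denote $X^\top$ times the outcome, so that $y\mid\beta\sim\mathcal N(\beta,I_p)$. The prior is
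$$\pi(\beta_j\mid\tau)\propto\tau^{-1}\exp(-|\beta_j/\tau|^{1/2}),\qquad \tau\sim\mathrm{Unif}[\tau_-,\tau_+],\qquad 1/p\le\tau_-<\tau_+\le1 .$$
Let $f_{\rm st}$ be the positive stable density with Laplace transform $\exp(-w^{1/4})$. The prior is a Gaussian scale mixture in which $1/(2\lambda_j^2)$ has density proportional to $s^{-1/2}f_{\rm st}(s)$ (West 1987, Polson et al. 2014).

One sweep of the sampler, in exact arithmetic, has three steps.

1. Draw $\tau\mid\beta$, with $\lambda$ integrated out.
2. Draw $\lambda\mid\beta,\tau$.
3. Put $a_j=\tau^2\lambda_j^2$ and draw independent $b_j\sim\mathcal N(a_j^{1/2}y_j,\,1+a_j)$. Run CG from zero on $\operatorname{diag}(1+a_j)\,\tilde\beta=b$ until (1.1) holds. Set $\beta=\tau\Lambda\tilde\beta$.

The chain has a unique stationary distribution $\mu_p$. Indeed, by (1.2), it moves from any state into a fixed bounded set of $\beta$ with probability at least $1/2$. On that set the conditional densities of $(\tau,\lambda)$ have a common positive lower bound, so Doeblin's condition holds. We write $\pi_p$ for the posterior.

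### 2.2 CG error as orthogonal polynomial

Let $Q_k$ be the monic orthogonal polynomial of degree $k$ for the measure $\sum_jb_j^2\delta_{a_j}$, and put $R_k(a)=Q_k(a)/Q_k(-1)$. By Hestenes & Stiefel (1952), the $k$-th iterate and its residual have coordinates
$$\{1-R_k(a_j)\}\,\frac{b_j}{1+a_j}\qquad\text{and}\qquad R_k(a_j)\,b_j . \tag{2.1}$$
The zeros of $Q_k$ lie in $[0,\max_ia_i]$, so
$$|R_k(a_j)|\le(\max\nolimits_ia_i)^k. \tag{2.2}$$

Under the prior, $|\beta_j/\tau|^{1/2}$ is $\mathrm{Gamma}(2,1)$. Hence $\mathbb E\lambda^{2k}=(4k+1)!/(2k-1)!!$, and the first four moments of $v=\lambda^2/120$ are $1$, $8.4$, $240.24$ and $16336.32$. The monic orthogonal quadratic for the law of $v$, and its norm, are
$$q(v)=v^2-\tfrac{5796}{185}\,v+\tfrac{4242}{185},\qquad \sigma=\{\mathbb E\,q(v)^2\}^{1/2}\approx94.9 .$$
We measure the global scale by
$$\theta=120\sqrt p\,\tau^2,\qquad t=\tfrac12\log\theta,$$
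so that $a_j=\theta p^{-1/2}v_j$. With pure-noise data, $\theta$ is of order one under the posterior.

Heuristically, the chain fails as follows. Two CG iterations leave a root-mean-square residual of about $\sigma\theta^2/p$, and they multiply $\beta_j$ by about $1-\theta^2q(v_j)/p$. By orthogonality, this error averages out against affine functions of $v_j$. Step 1, however, depends on $|\beta_j|^{1/2}$, which is strictly concave in $v_j$. The error therefore pushes $t$ upward by order $1/p$ per sweep. The exact chain moves $t$ in steps of order $p^{-1/2}$, much as Agapiou et al. (2014) found for Gaussian priors. Its restoring drift is thus also only of order $1/p$.

### 2.3 Prior dynamics and size of bias

An error in $\beta_j$ affects several later sweeps. To add up its effects, consider $x=\log|\beta_j/\tau|$ under Steps 2 and 3, with $\tau$ fixed, no data, and an exact solve. Let $\mathsf K$ be the transition operator. Its stationary law $\nu$ has density proportional to $\exp(x-e^{x/2})$.

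**Proposition 2.1.** *Let $E\sim\mathrm{Exp}(1)$, $\Theta\sim\mathrm{Unif}(0,2\pi)$ and $V\sim\mathrm{Unif}(0,1)$ be independent, and put*
$$F_E(x)=\tfrac12\log\{(e^{x/2}+E)^4-e^{2x}\},\qquad x^\circ=F_E(x)+\log|\cos\Theta| .$$
*Then $0\le F_E'\le3/4$. There is a function $\lambda(x,E,V)$, whose logarithm is 1-Lipschitz in $x$, that has the law prescribed by Step 2 and makes $z=e^{x^\circ}/\lambda$ standard half-normal and independent of $\lambda$. In particular, $x^\circ\sim\mathsf K(x,\cdot)$.*

**Proposition 2.2.** *Let $h(x)=e^{x/2}/2-1$. The series $g=\sum_{k\ge0}\mathsf K^kh$ defines a $C^2$ function with*
$$g-\mathsf Kg=h,\qquad \nu(g)=0,\qquad g'>0,\qquad |g|+g'+|g''|\le C(1+e^{x/2}).$$
*If $\lambda$ is drawn from its prior and $z$ is an independent standard half-normal variable, then*
$$\kappa:=-\mathbb E\big[q(v)\,g'\big(\log(\lambda z)\big)\big]\ \ge\ \tfrac{291}{37}\approx7.86 .$$

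Appendix B proves both propositions.

### 2.4 Limit theorems and role of tolerance

We consider deterministic sequences of data such that
$$\max_j|y_j|\le\log p,\qquad \frac1{\sqrt{2p}}\sum_j(y_j^2-1)\to Z\in\mathbb R,\qquad\frac1p\sum_jy_j^4\to3 . \tag{2.3}$$
For $\gamma\in[0,\infty]$, define
$$f_\gamma(\theta)=\theta^{-1/2}\exp\Big\{\frac{Z\theta}{\sqrt2}-\frac{\theta^2}4+\frac\kappa4\min\Big(\theta^2,\frac\gamma\sigma\Big)\Big\}.$$

**Theorem 2.3.** *Assume (2.3), $\varepsilon\sqrt p\to0$ and $p\varepsilon\to\gamma\in[0,\infty]$. Suppose that $120\sqrt p\,\tau_\pm^2\to\theta_\pm$, where $0\le\theta_-<\theta_+\le\infty$.*

*(a) Every vague subsequential limit on $(0,\infty)$ of the law of $\theta$ under $\mu_p$ is a multiple, possibly zero, of $f_\gamma(\theta)1\{\theta_-<\theta<\theta_+\}\,d\theta$.*

*(b) If $0<\theta_-<\theta_+<\infty$, the laws of $\theta$ under $\mu_p$ and $\pi_p$ converge weakly to the distributions on $[\theta_-,\theta_+]$ with densities proportional to $f_\gamma$ and $f_0$, respectively. These agree if and only if $\gamma\le\sigma\theta_-^2$. They therefore agree for every such window if and only if $p\varepsilon\to0$.*

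*(c) If CG performs one more iteration after (1.1) is met, the limits in (a) and (b) hold with $f_0$ in place of $f_\gamma$.*

When $\gamma=\infty$, the factor $e^{-\theta^2/4}$ supplied by the likelihood becomes $e^{(\kappa-1)\theta^2/4}$, and $\kappa-1>6.8$. This factor is not integrable, so under a wide prior the chain leaves the region where the posterior lies.

**Theorem 2.4.** *Let $y\sim\mathcal N(0,I_p)$ and $\tau\sim\mathrm{Unif}[1/p,1]$. If $p\varepsilon\to\infty$ and $\varepsilon\sqrt p\to0$, then the total variation distance between the marginal laws of $\tau$ under $\mu_p$ and $\pi_p$ tends to one in probability. The same holds for the marginal laws of $\beta$.*

Appendix A proves both theorems. In terms of a fixed tolerance, Theorem 2.4 says that there is a constant $K$ such that the distance exceeds $0.99$, with probability at least $0.99$, whenever
$$K/\varepsilon\le p\le1/(K\varepsilon^2).$$
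Every sufficiently small fixed tolerance thus fails in some dimensions. Failure occurs already at order $1/\varepsilon$, whereas (1.2) gives no warning until order $1/\varepsilon^2$.

### 2.5 Extension to logistic regression

Take $n=mp$ binary outcomes in $p$ groups of size $m$. Let the $j$-th predictor be $2/\sqrt m$ times the indicator of group $j$, with no intercept. Define
$$y_j=\frac2{\sqrt m}\Big(\text{number of successes in group }j-\frac m2\Big).$$
Before Step 3, the sampler draws Pólya-Gamma weights given $\beta$ (Polson et al. 2013). This gives $X^\top\Omega X=\operatorname{diag}(W_j)$, and Step 3 uses $1+a_jW_j$ in place of $1+a_j$.

**Theorem 2.5.** *Suppose that $m\ge p^{1+\delta}$ for a fixed $\delta>0$. For large $p$, the logistic sampler has a unique stationary distribution, and Theorem 2.3 holds for it. So does Theorem 2.4, when the outcomes are independent fair coin flips.*

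## 3 Discussion

Within the range $\varepsilon=o(p^{-1/2})$, no general guarantee for the stationary distribution under (1.1) can allow a tolerance larger than $o(1/p)$. The systems in our example are diagonal, with condition numbers tending to one on the posterior scale. They could of course be solved directly. Their simplicity shows that the failure comes from the stopping rule and the slow motion of $\tau$, with no help from ill-conditioning.

The results cast no doubt on the application in Nishimura & Suchard (2023), where $p\varepsilon\approx0.02$. They do show a limit of accuracy checks that hold $\tau$ fixed, since such checks switch off the mechanism found here. Because CG converges geometrically, reducing the tolerance by a power of $p$ costs only a logarithmic factor in the usual iteration bounds.

We have not proved that $p\varepsilon\to0$ suffices for general designs. Even under the wide prior of Theorem 2.4, our argument for $p\varepsilon\to0$ identifies the shape of the limit but does not exclude loss of mass. Nonzero initial vectors, other shrinkage priors, and tolerances of order $p^{-1/2}$ or larger are also not covered.

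## Appendix A: Proofs

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-D})$ for every $D$. We write $U=\tilde O(a)$ if $|U|\le a(\log p)^C$ w.o.p. for some $C$. Such bounds are uniform over the coordinates and the $O(\log^2p)$ sweeps considered.

If $U_j$ are i.i.d. with stretched-exponential tails and $w_j=\tilde O(1)$ are deterministic, then truncation and Hoeffding's inequality give
$$p^{-1}\textstyle\sum_jw_j(U_j-\mathbb EU_j)=\tilde O(p^{-1/2}). \tag{A.1}$$
The prior of $\lambda$ has such tails, because $\mathbb P(\lambda>s)\,\mathbb P(z>1)\le\mathbb P(\lambda z>s)$.

### A.1 Marginal likelihood and singularity

We begin with the posterior, and deduce Theorem 2.4 from Theorem 2.3.

**Lemma A.1.** *Under (2.3), the derivative in $\theta$ of the log marginal likelihood converges to $Z/\sqrt2-\theta/2$, uniformly for bounded $\theta$.*

*Proof.* With $s=\tau^2$, coordinate $j$ contributes the likelihood ratio
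$$L_j(s)=\mathbb E\Big[(1+s\lambda^2)^{-1/2}\exp\Big\{\frac{y_j^2s\lambda^2}{2(1+s\lambda^2)}\Big\}\Big].$$
The third derivative of the integrand is bounded by $C\lambda^6(1+y_j^2)^3\exp\{y_j^2\min(s\lambda^2,1)\}$. For $s=O(p^{-1/2})$, the exponential is bounded unless $\lambda>p^{1/5}$. On that event, whose probability is stretched-exponentially small, it is at most $e^{\log^2p}$. Thus $L_j'''=\tilde O(1)$.

Also $L_j'(0)=60(y_j^2-1)$ and $L_j''(0)=\frac14(y_j^4-6y_j^2+3)\,\mathbb E\lambda^4$. Hence
$$(\log L_j)'(s)=60(y_j^2-1)+s\{L_j''(0)-3600(y_j^2-1)^2\}+\tilde O(s^2).$$
Sum over $j$, substitute $s=\theta/(120\sqrt p)$, and use (2.3). ∎

*Proof of Theorem 2.4.* Fix a large $R$. With probability near one, the data satisfy
$$\max_j|y_j|\le\log p,\qquad \Big|\sum_j(y_j^2-1)\Big|\le R\sqrt p,\qquad \Big|\frac1p\sum_j y_j^4-3\Big|\le p^{-1/4}.$$
Every sequence of such data has a subsequence satisfying (2.3). Since $f_\infty$ is not integrable, the multiple in Theorem 2.3(a) is zero. Therefore $\mu_p(1/K\le\theta\le K)\to0$ for every $K$, uniformly over these data.

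The posterior density is proportional to $\theta^{-1/2}\prod_jL_j$. By Lemma A.1, its normalizing constant is bounded below, and $\limsup_p\pi_p(\theta<1/K)\le C_RK^{-1/2}$.

For the upper tail, let $U=\sum_j(e^{-1/2}-\cos y_j)$. Under pure noise, $U\le R\sqrt p$ with probability near one. Under the marginal law $\mathbb P_\theta$ of the data, with $\tau\le1$,
$$\mathbb E_\theta U=pe^{-1/2}\big(1-\mathbb Ee^{-\tau^2\lambda^2/2}\big)\ge c_0\theta\sqrt p$$
for a constant $c_0>0$. Hoeffding's inequality gives
$$\mathbb E_0\Big[1\{U\le R\sqrt p\}\prod_jL_j\Big]=\mathbb P_\theta(U\le R\sqrt p)\le e^{-(c_0\theta-R)_+^2/2}.$$
Integrating over $\theta>K$ and applying Markov's inequality shows that $\pi_p(\theta>K)$ is small in probability for large $K$. This proves the claim for $\tau$.

Both marginals of $\tau$ arise from the corresponding marginals of $\beta$ through the same kernel, Step 1. A kernel cannot increase total variation, so the claim for $\beta$ follows. ∎

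### A.2 Construction of chain

Take the state to be $(t,x)$, where $x_j=\log|\beta_j/\tau|$ and $\tau$ is the scale used to draw $\beta$. By (2.1), signs play no role. Write $[t_-,t_+]$ for the prior range of $t$. The construction below also covers the exact sampler and the variant in Theorem 2.3(c). That variant still satisfies (1.2), because CG errors decrease in $\Phi$-norm.

Step 1 replaces $t$ by $t+\Delta$, where
$$\Delta=r(x)-2\log\frac\Gamma{2p},\qquad r(x)=2\log\Big(\frac1{2p}\sum_je^{x_j/2}\Big).$$
Here $\Gamma\sim\mathrm{Gamma}(2p-2,1)$ is redrawn until $t+\Delta\in[t_-,t_+]$. In particular,
$$\textstyle\sum_jh(x_j-\Delta)=\Gamma/2-p. \tag{A.2}$$
The log-density of $\Delta$ has derivative $p(e^{(r(x)-\Delta)/2}-1)+1$. Hence $\Delta$ is within $\tilde O(p^{-1/2})$ of the admissible value nearest to $r(x)$. Since $0$ is admissible, that value lies between $0$ and $r(x)$.

For Step 2, apply Proposition 2.1 independently to each $x_j-\Delta$. This produces $\lambda_j$, $z_j$ and $x_j^\circ=\log(\lambda_jz_j)$.

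In Step 3, $|b_j|/\sqrt{1+a_j}$ has the law of $|\mathcal N(d_j,1)|$, where $d_j=|y_j|\sqrt{a_j/(1+a_j)}$. Realize it as the increasing transform $T_j=T(d_j,z_j)$ of $z_j$. Differentiating the distribution function gives
$$\partial_dT=\tanh(dT),\qquad T(0,z)=z,$$
so that $z_j\le T_j\le z_j+|y_j|$. The new state is
$$x_j'=x_j^\circ+\xi_j+\zeta_j,\qquad \xi_j=\log\frac{T_j}{z_j\sqrt{1+a_j}},\qquad\zeta_j=\log|1-R_k(a_j)| .$$
For the exact sampler, $\zeta_j=0$.

If $a_j\le p^{-1/6}$ and $z_j\le\log p$, then
$$\xi_j=\tfrac12a_j(y_j^2-1)+\rho_j,\qquad |\rho_j|+\Big|\frac{\partial\rho_j}{\partial\log a_j}\Big|+\Big|\frac{\partial\rho_j}{\partial\log z_j}\Big|=\tilde O(a_j^2). \tag{A.3}$$
To see this, note that $\partial_d\log T=\tanh(dT)/T$ and $\partial_d\log\partial_zT=d\operatorname{sech}^2(dT)$ both equal $d+O(d^3T^2)$, and integrate from $d=0$.

Put $N=\lceil\log^2p\rceil$ and run the chain in stationarity over times $-3N\le i\le N+1$. Using the same variables $(E,\Theta,V)$, run a *reference chain* $x_i^*$ of $p$ independent stationary copies of $\mathsf K$. Denote its auxiliary variables by $\lambda^*$ and $z^*$.

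### A.3 Local equilibrium

**Lemma A.2.** *Fix $K$. W.o.p., if $t_i\le K$ for some $i\in[0,N+1]$, then throughout that time interval*
$$\Delta,\quad x_j-x_j^*,\quad\log(\lambda_j/\lambda_j^*),\quad\log(z_j/z_j^*)\quad\text{are all }\tilde O(p^{-1/2}).$$

*Proof.* We first give bounds valid for all $\tau\le1$. By (1.2),
$$\frac{\lambda_j(T_j-1)}{\sqrt{1+a_j}}\le e^{x_j'}\le\frac{\lambda_j(T_j+1)}{\sqrt{1+a_j}} . \tag{A.4}$$
The law of $\lambda_j$ is stochastically increasing in $|\beta_j/\tau|$. Given the past and $\Delta$, the events $\{\lambda_j\ge1,z_j\ge2\}$ are therefore independent, with probabilities bounded below. Each implies $e^{x_j'}\ge2^{-1/2}$. So w.o.p., after the first sweep, $r(x)$ is bounded below and
$$\Delta\ge-C. \tag{A.5}$$

Next, $(\lambda_jz_j)^2\le4E_j(e^{(x_j-\Delta)/2}+E_j)^3$. Since $z_j$ is independent of $\lambda_j$, (A.4) and (A.5) bound both $\lambda_j$ and $e^{x_j'}$ by $\tilde O(1)(1+e^{x_j})^{3/4}$. Initially $e^{x_j}=\tilde O(p)$, by (A.4) and $\tau\ge1/p$. After $O(\log\log p)$ sweeps, all $\lambda_j$ and $e^{x_j}$ are thus $\tilde O(1)$.

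Let $I_i$ be the smallest interval containing $0$ and all $x_{i,j}-x_{i,j}^*$, and let $D_i$ be its length. We have $r(x_i)-r(x_i^*)\in I_i$, and $r(x_i^*)=\tilde O(p^{-1/2})$ by (A.1). Hence
$$\operatorname{dist}(\Delta_{i+1},I_i)=\tilde O(p^{-1/2}). \tag{A.6}$$

Suppose that $\tau_{i+1}\le p^{-1/10}$. CG performs at least one iteration, because $\|b\|^2\ge\sum_jz_j^2\ge p/2$ w.o.p. By (2.2) and (A.3), $\xi_j+\zeta_j=\tilde O(\tau_{i+1}^2)$. Since $x_j^\circ\ge2\log E_j+\log|\cos\Theta_j|$, we get $D_{i+1}=\tilde O(1)$.

By (A.6), the numbers $x_{i,j}-\Delta_{i+1}-x^*_{i,j}$, together with $0$, lie in an interval of length $D_i+\tilde O(p^{-1/2})$. Applying $F_{E_j}$ multiplies each difference by a factor in $[0,3/4]$. Thus
$$D_{i+1}\le\tfrac34D_i+\tilde O(p^{-1/2}+\tau_{i+1}^2). \tag{A.7}$$

Now let $\tau_i\le p^{-1/5}$ for some $i\ge-2N$. By (A.5), the preceding $\lfloor(\log p)/(10C)\rfloor$ scales are at most $p^{-1/10}$. Iterating (A.7) gives $D_{i-1},D_i\le p^{-\delta_0}$ for a constant $\delta_0\in(0,1/5)$. By (A.6), $|\Delta_i|$ and $|\Delta_{i+1}|$ are at most $2p^{-\delta_0}$.

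Induction in both directions of time shows that $t_i\le K$ for one $i\in[0,N+1]$ forces $t_i\le K+1$ on all of $[-N,N+1]$. There $\tau_i^2=O(p^{-1/2})$, so (A.7) gives $D_i=\tilde O(p^{-1/2})$ for $i\ge-1$. The remaining bounds follow from (A.6) and Proposition 2.1. ∎

Lemma A.2 lets us apply (A.1) to averages over the actual chain, at an additional cost of $\tilde O(p^{-1/2})$. We do so below without further comment.

### A.4 Drift of global scale

We use a perturbed test function (Kushner 1984). See Mattingly et al. (2010) for the use of Poisson equations in studying numerical invariant measures. Put $c=1/\nu(g')$ and
$$M_i=t_i+\frac cp\sum_jg(x_{i,j}),$$
with the second term clipped to $[-1,1]$. When Lemma A.2 applies, $M_i=t_0+\tilde O(p^{-1/2})$ and the clipping is inactive.

For the last sweep, write $x=x_N$. Then $M_{N+1}-M_N=A+B+S$, where
$$A=\frac cp\sum_j\{g(x_j^\circ)-g(x_j-\Delta)\},\qquad S=\frac cp\sum_j\{g(x_j^\circ+\xi_j+\zeta_j)-g(x_j^\circ+\xi_j)\},$$
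and, by (A.3),
$$\begin{aligned}B={}&\int_0^\Delta\Big\{1-\frac cp\sum_jg'(x_j-s)\Big\}ds+\frac{c\tau_{N+1}^2}{2}\cdot\frac1p\sum_j(y_j^2-1)\lambda_j^2g'(x_j^\circ)\\&+\frac cp\sum_j\Big[\rho_jg'(x_j^\circ)+\int_0^{\xi_j}\{g'(x_j^\circ+s)-g'(x_j^\circ)\}ds\Big].\end{aligned}\tag{A.8}$$
The term $S$ is the direct effect of the solver.

Fix a compact interval $\mathcal I$, and put $\eta=p^{-1/8}$ and $\theta=e^{2t_0}$. Write $\mathbb E_N$ for expectation given the past at time $N$. Let $\mathcal E$ be the event that the last sweep uses exactly two CG iterations.

**Lemma A.3.** *On $\{t_0\in\mathcal I\}$, the following hold w.o.p.*

*(i) $A=\tilde O(p^{-1/2})$ and $B=\tilde O(1/p)$.*

*(ii) In sweeps $1,\dots,N+1$, CG performs at least two iterations, so $\zeta_j=\tilde O(1/p)$. After two iterations the left side of (1.1) is $\{\sigma+o(1)\}\theta^2/p$. Moreover,*
$$pS=c\kappa\theta^21_{\mathcal E}+o(1).$$

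*(iii) If $t_0$ is at least $\eta$ from $t_\pm$, then*
$$p\,\mathbb E_NA=c+\tilde O(p^{-1/2}),\qquad p\,\mathbb E_NA^2=2c+\tilde O(p^{-1/2}).$$
*Within $\eta$ of $t_+$ we have $p\,\mathbb E_NA\le c+o(1)$, and within $\eta$ of $t_-$ we have $p\,\mathbb E_NA\ge c-o(1)$. In both cases, $p\,\mathbb E_NA^2$ is $\tilde O(1)$ and bounded away from zero.*

*Proof.* (i) The bound on $A$ follows from $\nu(g)=0$. In (A.8), the first integrand is $\tilde O(p^{-1/2})$ because $c\,\nu(g')=1$. The average in the second term is $\tilde O(p^{-1/2})$ because $\sum_j(y_j^2-1)=O(\sqrt p)$. Each is multiplied by a factor $\tilde O(p^{-1/2})$. The last term is $\tilde O(1/p)$ by (A.3).

(ii) For $0\le k\le4$, we have $p^{-1}\sum_jb_j^2v_j^k=\mathbb Ev^k+\tilde O(p^{-1/2})$. Consequently,
$$R_1(a_j)=-\frac\theta{\sqrt p}(v_j-1)+\tilde O(p^{-1}),\qquad R_2(a_j)=\frac{\theta^2}p\,q(v_j)+\tilde O(p^{-3/2}).$$
The root-mean-square residual after one iteration is therefore of order $p^{-1/2}\gg\varepsilon$. After two iterations it is as stated. On $\mathcal E$,
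$$pS=-\frac{c\theta^2}p\sum_jq(v_j)g'(x_j^\circ)+o(1)=c\kappa\theta^2+o(1).$$
With three or more iterations, (2.2) gives $S=\tilde O(p^{-3/2})$.

(iii) Given also $\Delta$, the summands of $A$ are independent. By $\mathsf Kg-g=-h$ and (A.2), the conditional mean of $A$ is $-(c/p)(\Gamma/2-p)$. Its conditional variance is $(c/p)^2\sum_jG(x_j-\Delta)$, where $G=\mathsf K(g^2)-(\mathsf Kg)^2$. This function satisfies $|G|+|G'|\le C(1+e^x)$ and $\nu(G)>0$.

The density of $\nu$ has logarithmic derivative $-h$, so $\nu(gh)=\nu(g')=1/c$. Also $\nu(h^2)=1/2$. Therefore
$$\nu(G)=\nu(g^2)-\nu\{(g-h)^2\}=2/c-1/2.$$
Away from $t_\pm$, redrawing $\Gamma$ has negligible probability. Then $\Gamma/2-p$ has mean $-1$ and second moment $p/2+O(1)$, up to negligible errors. This gives both formulas.

Near $t_+$, redrawing makes $\Gamma$ stochastically larger, and near $t_-$ it makes $\Gamma$ smaller, up to a negligible effect of the opposite endpoint. The bounds on $p\,\mathbb E_NA^2$ follow from (i) and $\nu(G)>0$. ∎

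Exceptional events contribute negligibly to expectations involving $A$, since (A.4) and $\tau\ge1/p$ bound its moments polynomially in $p$. We set $B$ and $S$ to zero wherever their bounds in Lemma A.3 fail.

Let $\phi'$ be smooth and supported in a fixed compact subset of the interior of $\mathcal I$. Let $\|\phi\|$ be the largest supremum norm of its first three derivatives. Stationarity gives $\mathbb E\{\phi(M_{N+1})-\phi(M_N)\}=0$. Since $|M_i-t_i|\le1$, Lemma A.2 shows that the increment vanishes w.o.p. unless $t_0\in\mathcal I$. Taylor expansion now yields
$$\mathbb E\Big[\phi'(M_N)\,pA+\tfrac12\phi''(t_0)\,pA^2+\phi'(t_0)\,p(B+S)\,;\ t_0\in\mathcal I\Big]=\tilde O(\|\phi\|p^{-1/2}). \tag{A.9}$$
If the support of $\phi'$ is at least $2\eta$ from $t_\pm$, this becomes
$$\mathbb E\big[c\phi''(t_0)+\phi'(t_0)(c+pB+pS)\big]=\tilde O(\|\phi\|p^{-1/2}). \tag{A.10}$$

We identify the mean of $B$ by comparison with the exact sampler, whose stationary law is known. Put $\ell(t)=Ze^{2t}/\sqrt2-e^{4t}/4$.

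**Lemma A.4.** *Let $J\subset\mathcal I$ be an interval of length $\eta$ and midpoint $t_J$, at distance at least $\eta$ from $t_\pm$. If $\mathbb P(t_0\in J)\ge1/p$, then, uniformly in $J$,*
$$\mathbb E[pB\mid t_0\in J]=c\,\ell'(t_J)+o(1).$$

*Proof.* Consider the stationary exact sampler for the same data, with a fixed prior range of $t$ that contains $\mathcal I$ in its interior. Mark its variables by bars. By Lemma A.1, the density of $\bar t_0$ is bounded below and has logarithmic derivative $1+\ell'+o(1)$.

Take a smooth bump $0\le\psi\le1$ supported in $J$, with $\int\psi\asymp\eta$ and $|\psi'|+|\psi''|\le C\eta^{-2}$. Apply (A.10) to the exact sampler with $\phi'=\psi$, enlarging $\mathcal I$ slightly. Integrate the term $\mathbb E\psi'(\bar t_0)$ by parts. Since $\bar S=0$ and $p^{-1/2}\eta^{-3}=p^{-1/8}$, we obtain
$$\frac{\mathbb E[\psi(\bar t_0)\,p\bar B]}{\mathbb E\,\psi(\bar t_0)}=c\,\ell'(t_J)+o(1). \tag{A.11}$$

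Now condition the CG chain on $t_0\in J$, and reweight the exact chain by $\psi(\bar t_0)$. Both changes of measure have density at most $p$, so all w.o.p. statements persist. After time $0$, drive the two chains by the same $(\Gamma,E,\Theta,V)$. W.o.p. neither redraws $\Gamma$, and $t_i-\bar t_i=O(\eta)$ throughout.

Let $\bar D_i$ be the length of the smallest interval containing $0$ and all $x_{i,j}-\bar x_{i,j}$. That interval also contains $\Delta_{i+1}-\bar\Delta_{i+1}$. In the next sweep, $\log\lambda_j$ and $\log z_j$ therefore differ between the chains by $O(\bar D_i)$. By (A.3), Lemma A.3(ii), and the argument for (A.7),
$$\bar D_{i+1}\le\tfrac34\bar D_i+\tilde O(p^{-1/2})(\bar D_i+\eta)+\tilde O(1/p).$$
Since $\bar D_0=\tilde O(1)$, it follows that $\bar D_N=\tilde O(\eta p^{-1/2})$.

Thus, in (A.8), each of $\Delta$, $x_j$, $x_j^\circ$, $\lambda_j$, $\xi_j$ and $\tau_{N+1}^2$ differs between the chains by $\tilde O(\eta p^{-1/2})$. Also $\rho_j$ differs by $\tilde O(\eta/p)$. In each of the first two terms of (A.8), both factors identified in the proof of Lemma A.3(i) have size $\tilde O(p^{-1/2})$ and change by $\tilde O(\eta p^{-1/2})$. The same is true of the upper limit and the integrand of the last integral. Hence $B-\bar B=\tilde O(\eta/p)$, and (A.11) proves the lemma. ∎

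### A.5 Proof of Theorem 2.3

Pass to a subsequence along which $\mathbb P(t_0\in\cdot)$ and $\mathbb P(t_0\in\cdot\,,\mathcal E)$ converge vaguely, to $\mu$ and $\mu_{\mathcal E}\le\mu$. Let $\phi'$ be smooth and compactly supported inside the limiting prior range.

Cover its support by disjoint intervals of length $\eta$. Those of probability below $1/p$ contribute $\tilde O(p^{-7/8})$ to (A.10). Lemmas A.3 and A.4 apply to the others and give
$$\int\{\phi''+(1+\ell')\phi'\}\,d\mu+\kappa\int e^{4t}\phi'\,d\mu_{\mathcal E}=0 .$$
The distributional derivative of $\mu$ is therefore the locally finite measure $(1+\ell')\mu+\kappa e^{4t}\mu_{\mathcal E}$. In particular, $\mu$ has a density inside the prior range.

By Lemma A.3(ii), $\mu_{\mathcal E}$ equals $\mu$ where $\sigma e^{4t}<\gamma$ and vanishes where $\sigma e^{4t}>\gamma$. Solving the resulting linear differential equation shows that the density of $\mu$ is a multiple of
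$$\exp\big\{t+\ell(t)+\tfrac\kappa4\min(e^{4t},\gamma/\sigma)\big\}.$$
In the variable $\theta$, this is $f_\gamma$.

It remains to exclude atoms at finite endpoints. Suppose that $t_+$ has a finite limit. For small $d$, choose $\phi'\ge0$ supported in a fixed small neighborhood of $t_+$, with
$$\phi'\le Cd,\qquad\phi''\le Cd,\qquad\|\phi\|\le C/d,\qquad\phi''=-1\ \text{ on }[t_+-d,t_+].$$
First take $d=2\eta$. Then (A.9) and Lemma A.3 give $\mathbb P(t_0\ge t_+-2\eta)=\tilde O(\eta)$.

Next hold $d$ fixed. The strip of width $2\eta$ now contributes at most $o(1)$ to the left side of (A.9), and Lemmas A.3 and A.4 apply outside it. Hence $\mathbb P(t_0\ge t_+-d)\le Cd+o(1)$, and there is no atom. The lower endpoint is treated in the same way, with $\phi'\le0$. This proves (a).

On a compact window no mass is lost, so (a) determines the weak limit. Lemma A.1 gives the limit of the posterior. The ratio $f_\gamma/f_0$ is constant on the window exactly when $\gamma\le\sigma\theta_-^2$, which proves (b). With one additional iteration, Lemma A.3(ii) gives $\mu_{\mathcal E}=0$, which proves (c). ∎

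### A.6 Proof of Theorem 2.5

A Pólya-Gamma variable with shape $m$ is a positive weighted sum of independent $\mathrm{Gamma}(m,1)$ variables (Polson et al. 2013). In our scaling,
$$W_j=w(\beta_j)H_j,\qquad w(\beta)=\frac{\tanh(\beta/\sqrt m)}{\beta/\sqrt m}\ge\frac1{1+|\beta|/\sqrt m},$$
where $H_j$ is a convex combination of $\mathrm{Gamma}(m,1)/m$ variables. By Jensen's inequality, $H_j=1+\tilde O(m^{-1/2})$, and each fixed negative moment of $H_j$ is bounded for large $m$.

By (1.2), the new coefficient satisfies $|\beta_j'|\le|y_j|/W_j+(z_j+1)/\sqrt{W_j}$. For each fixed $k$ and large $p$, it follows that
$$\mathbb E\big[|\beta_j'|^k\mid\beta\big]\le\tfrac12|\beta_j|^k+C_k\log^kp .$$
Bounded sets of $\beta$ are small sets as in Section 2.1, so there is a unique stationary law. Under it, $\mathbb E|\beta_j|^k=O(\log^kp)$ for every $k$. Thus $\beta_j^2\le\sqrt m$ w.o.p., and $W_j=1+\tilde O(m^{-1/2})$.

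Step 3 is the linear update with $(a_j,y_j)$ replaced by $(a_jW_j,y_j/\sqrt{W_j})$. This changes only constants in the consequences of (A.4). For $\tau\le p^{-1/10}$, it changes $\xi_j$ by $\tilde O(\tau^2m^{-1/2})$, which we absorb into $\zeta_j$. For bounded $t$, this change and the change in $R_2(a_j)$ are both $\tilde O(p^{-1-\delta/2}+p^{-3/2})$. Lemmas A.2–A.4 therefore hold as stated, still with the exact *linear* sampler as the comparison chain. Section A.5 then gives the same limits for $\mu_p$.

For the posterior, group $j$ has likelihood ratio $\exp\{y_j\beta_j-m\log\cosh(\beta_j/\sqrt m)\}$. This is at most $e^{C\log^2p}$. It differs from the Gaussian likelihood ratio by $O(\beta_j^4/m)$ when $|\beta_j|\le1/\log p$. For bounded $\theta$, the complementary event has stretched-exponentially small prior probability. So the two log marginal likelihoods differ by $o(1)$, uniformly for bounded $\theta$.

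Finally, fair coin flips satisfy the data conditions used in Section A.1, and
$$\mathbb E[e^{\mathrm iy_j}\mid\beta_j]=\Big(\cos\tfrac1{\sqrt m}+\mathrm i\tanh\tfrac{\beta_j}{\sqrt m}\,\sin\tfrac1{\sqrt m}\Big)^m=e^{-1/2+\mathrm i\beta_j}+O\Big(\frac{1+|\beta_j|^3}m\Big).$$
The mean of the statistic $U$ thus changes by $O(p/m)=o(1)$, and the proof of Theorem 2.4 applies. ∎

## Appendix B: Theory of prior dynamics

Put $u=e^{x/2}$ and
$$w(u)=(u+E)^4-u^4=\sum_{k=0}^3\binom4ku^kE^{4-k}.$$
Let $J\in\{0,1,2,3\}$ have probabilities proportional to these four terms. Differentiating $F=F_E=\frac12\log w$ in $x$ gives
$$F'=\tfrac14\mathbb EJ,\qquad F''=\tfrac18\operatorname{Var}J,\qquad F'''=\tfrac1{16}\mathbb E(J-\mathbb EJ)^3 .$$
Direct calculation gives $(u+E)w'\le4w$ and $\frac34w'^2-ww''=12u^2(u+E)^2E^2\ge0$. The second relation says that $\operatorname{Var}J\le\mathbb EJ-(\mathbb EJ)^2/4$. Consequently,
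$$0\le F'\le\min\Big(\frac34,\frac u{u+E}\Big),\qquad0\le F''\le\tfrac12F'(1-F'),\qquad F'''\le\tfrac32F'' . \tag{B.1}$$

*Proof of Proposition 2.1.* Given $x$, the variable $Y=1/(2\lambda^2)$ has density $e^{u-u^4s}f_{\rm st}(s)$. Take independent standard normals $z_1,z_2$ and put $U=\lambda^2(z_1^2+z_2^2)$. Then
$$\mathbb P(U>s)=\mathbb Ee^{-sY}=\exp\{u-(u^4+s)^{1/4}\}.$$
So $E=(u^4+U)^{1/4}-u$ is standard exponential. For $u=0$, this is a classical identity (Shanbhag & Sreehari 1977). The angle $\Theta$ of $(z_1,z_2)$ is independent of $(Y,U)$, and $\lambda|z_1|=\sqrt U\,|\cos\Theta|=e^{x^\circ}$.

Given $E$, the density of $Y$ is proportional to $se^{-Rs}f_{\rm st}(s)$, where $R=(u+E)^4$. Realize $Y$ as the $V$-quantile of this law. The family is stochastically decreasing in $R$. On the other hand, $RY$ has Laplace transform
$$(1+s)^{-3/4}\exp\big[-R^{1/4}\{(1+s)^{1/4}-1\}\big].$$
This is the law of a gamma variable plus an independent subordinator at time $R^{1/4}$, so $RY$ is stochastically increasing in $R$. Hence $\log\lambda$ has slope in $[0,1/2]$ as a function of $\log R$. Since $\log R$ has slope in $[0,2]$ as a function of $x$, the Lipschitz bound follows. ∎

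*Proof of Proposition 2.2.* Consider the smooth functions $f$ satisfying
$$0\le f''\le f'/2,\qquad f'''\le2f'' . \tag{B.2}$$
This class contains $h$ and is closed under translation. It is also closed under $f\mapsto f\circ F$, because (B.1) gives
$$0\le(f\circ F)''=f''F'^2+f'F''\le\tfrac12f'F'$$
and
$$(f\circ F)'''=f'''F'^3+3f''F'F''+f'F'''\le2(f''F'^2+f'F'').$$

Let $X_k(x)$ be the result of $k$ independent applications of $x\mapsto x^\circ$. Then $h\circ X_k$ satisfies (B.2). Moreover, $e^{X_k/2}\le u+E_1+\dots+E_k$, and for $k\ge1$,
$$X_k'\le(3/4)^{k-1}\,u/(u+E_1).$$
Since $\mathbb E\{u/(u+E)\}\le\sqrt{\pi u}$, we obtain
$$0\le2(\mathsf K^kh)''\le(\mathsf K^kh)'\le Ck(3/4)^k(\sqrt u+u).$$
Integrating from $x=-\infty$ and using $\nu(\mathsf K^kh)=0$ gives $|\mathsf K^kh|\le Ck(3/4)^k(1+u)$. Summing over $k$ proves the assertions about $g$.

By the last inequality in (B.2), each $(h\circ X_k)'(x)$ is concave as a function of $e^{2x}$. Hence so is $(\mathsf K^kh)'(x)$, and $(\mathsf K^kh)'(\log(\lambda z))$ is concave in $v$ for fixed $z$.

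The polynomial $q$ has two positive roots. If $H$ is concave and $H_0$ is its affine interpolant at those roots, then $q\,(H-H_0)\le0$. Orthogonality gives $\mathbb E[q(v)H(v)]\le0$. Every term of the series for $g$ therefore contributes nonnegatively to $\kappa$.

It remains to evaluate the term $k=0$. The moments of the gamma and normal distributions give
$$\mathbb E\big[\lambda^{2i}(\lambda z)^{1/2}\big]=\frac{(4i+2)!}{\prod_{l=1}^i(2l-\frac12)} .$$
Thus $\mathbb E[v^ih'(\log(\lambda z))]$ equals $\frac12$, $1$ and $12$ for $i=0,1,2$. We conclude that
$$\kappa\ge-12+\frac{5796}{185}-\frac12\cdot\frac{4242}{185}=\frac{291}{37}.\qquad∎$$
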